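# Which synapses survive spike-timing-dependent Hebbian learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hebbian spike-timing-dependent plasticity is expected to make a neuron selective for one of its inputs. We ask what becomes of the synapses that lose this competition. We answer this for a leaky integrate-and-fire neuron with $d$ Poisson inputs and a multiplicative learning rule, using the exact spike times and an infinite time horizon. Almost surely, each synapse either vanishes or becomes strong enough to fire the neuron on its own. As the learning rate $\alpha$ tends to zero, the losing synapses survive independently, each with probability $\min\{1,w/w_c\}$. Here $w$ is the initial weight in units of the threshold, and $w_c=\log\log(1/\alpha)/\log(1/\alpha)$. The firing rates do not enter this formula. For equal initial weights $1/n$ and $\alpha=n^{-xn}$, the probability that the neuron ends up aligned with its most active input tends to $(1-x)_+^{d-1}$. Under the averaged dynamics every synapse survives. Lasting selectivity is therefore caused by the noise, and it is lost when learning is too slow.

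## 1 Introduction

Hebbian learning strengthens the synapses that help to make a neuron fire. In *spike-timing-dependent plasticity (STDP)*, a presynaptic spike is rewarded if it arrives shortly before a postsynaptic spike and penalised if it arrives shortly after one. A basic test for such a rule is whether a neuron with several inputs becomes selective for one of them.

Dexheimer, Gaudlitz and Schmidt-Hieber [1] formulate a multiplicative STDP rule for an integrate-and-fire neuron with Poisson inputs of rates $\lambda_1,\dots,\lambda_d$. They then pass to a reduced model, in which input $j$ triggers the next postsynaptic spike with probability proportional to $\lambda_jw_j$ and all other spikes act as independent centred noise. For the reduced model they prove that the input with the largest $\lambda_jw_j(0)$ takes over exponentially fast, with a probability that tends to one as $\alpha\to0$. They note that the reduction is meant for the early phase of learning and fails once the weights reach the firing threshold.

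This leaves a question about the spiking network itself. A weight that has reached the threshold fires the neuron with every spike, so further growth gives it no further advantage. Meanwhile, the other synapses keep learning. *Do the losers stay defeated, and if not, which of them come back?*

We determine the limit law of the set of survivors. Our contributions are the following.

1. **Learning as a ruin problem.** Every weight is a submartingale that either reaches the threshold or tends to zero. The set of survivors determines the limiting response of the neuron.
2. **Limit law of the survivors.** We identify the critical weight $w_c$ and prove that the losers survive asymptotically independently, with probabilities that are linear in their initial weights up to $w_c$.
3. **A sharp condition for winner-take-all.** Suppose all weights start at $1/n$, one input has the highest rate, and $\alpha=o(n^{-2})$. The neuron aligns permanently with that input, with probability tending to one, exactly when $\log(1/\alpha)=o(n\log n)$.

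### Related literature

Kempter, Gerstner and van Hemmen [2] analyse STDP through averaged equations for a Poisson neuron. Song, Miller and Abbott [3] observe synaptic competition in simulations of an integrate-and-fire neuron. Equilibrium distributions for weight-dependent rules are derived from Fokker–Planck approximations in [4, 5]. Robert and Vignoud prove averaging principles [6] and classify the averaged dynamics of one synapse [7], for a neuron that fires with a potential-dependent intensity. Averaging alone cannot answer our question, because it predicts that no synapse is lost.

Stubenrauch and Lindner [8] give an exact relation between input–output correlations and response functions for Poisson-driven systems. In [9] it is combined with a diffusion approximation to compute the STDP drift for integrate-and-fire neurons. The drift identity in Lemma 2.1 rests on the same principle, which we use in the form of the Mecke equation [10]. That multiplicative noise can drive a quantity to zero while its mean grows is classical in population dynamics [11]. Computing occupation densities from level crossings, as in Lemma A.3, is also standard [12].

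The closest convergence theorem is that of [1], which concerns the reduced model. To our knowledge, the critical weight and the law of the survivors have not been obtained before.

### 1.1 Notation

**Vectors and constants.** Let $[d]=\{1,\dots,d\}$ with $d\ge2$, and let $\mathbf e_j$ be the $j$th standard basis vector. We write $\wedge$ and $\vee$ for minimum and maximum, and $x_+=x\vee0$. The rates $\lambda_1,\dots,\lambda_d>0$ are fixed. Put $\lambda_J=\sum_{j\in J}\lambda_j$ and $\Lambda=\lambda_{[d]}$. Positive constants $c,C$ depend only on $d$ and the rates, and may change from line to line.

**Probability.** The history up to the $k$th postsynaptic spike is $\mathcal F_k$. The symbols $\mathbb P_{\mathbf w}$ and $\mathbb E_{\mathbf w}$ refer to a network started with weights $\mathbf w$. We omit the subscript when it is clear.

### 1.2 The spiking network and its learning rule

The inputs spike at the points of independent Poisson processes $\mathcal T_1,\dots,\mathcal T_d$ with rates $\lambda_1,\dots,\lambda_d$. Weights are measured in units of the threshold. Suppose that the neuron is reset at time $0$ and has weights $\mathbf w\in[0,\infty)^d\setminus\{0\}$. The input traces, the membrane potential and the next postsynaptic spike time are

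$$
R_j(t)=\sum_{s\in\mathcal T_j\cap(0,t]}e^{-(t-s)},\qquad Y_t=\sum_{j=1}^dw_jR_j(t),\qquad T=\inf\{t:Y_t\ge1\}.
$$

The spike-triggering probabilities are $p_j=\mathbb P_{\mathbf w}(T\in\mathcal T_j)$. During this interspike interval, synapse $j$ collects

$$
U_j=\sum_{s\in\mathcal T_j\cap(0,T]}\big(e^{-(T-s)}-e^{-s}\big).\tag{1}
$$

At time $T$ the potential is reset to zero and the weights are updated. Writing $U_j(k)$ and $\mathbf p(k)$ for the quantities belonging to the interval after the $k$th postsynaptic spike, we obtain the Markov chain

$$
w_j(k+1)=w_j(k)\big(1+\alpha U_j(k)\big)_+,\qquad k=0,1,\dots\tag{2}
$$

This is the rule of [1, Section 2.3], before the law of the postsynaptic spike times is approximated. We have added the positive part to keep the synapses excitatory. If the chain reaches $\mathbf w=0$, it stays there.

We call input $j$ *saturated* if $w_j\ge1$ and *weak* otherwise. The set of *survivors* is

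$$
\mathcal A=\{j\in[d]:w_j(k)\ge1\text{ for some }k\}.
$$

As in [1], the neuron *aligns* with input $j$ if $\mathbf p(k)\to\mathbf e_j$.

## 2 Representation as a ruin problem

The first lemma shows that no synapse is depressed on average and that saturation is permanent. All proofs are in the appendix.

**Lemma 2.1.** *Let $\mathbf w\ne0$.*

*(a) There is a nondecreasing function $G=G_{\mathbf w}$ on $[0,\infty)$ with $G(0)=0$ such that*

$$
\mathbb E_{\mathbf w}U_j=\lambda_jG(w_j)\ge\frac{p_j}{1+\Lambda}\qquad\text{for all }j\in[d].
$$

*(b) If $j$ is weak, then $|w_jU_j|\le2$. If $j$ is saturated, then $U_j=(1-e^{-T})\mathbf 1\{T\in\mathcal T_j\}\ge0$.*

A weak weight thus behaves like the fortune of a gambler in a favourable game, who plays until reaching $1$.

**Theorem 2.2.** *Let $\alpha>0$ and $\mathbf w(0)\in[0,\infty)^d$.*

*(a) Almost surely, $w_j(k)\to0$ for every $j\notin\mathcal A$. Almost surely on $\{\mathcal A\neq\emptyset\}$,*

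$$
\mathbf p(k)\to\sum_{j\in\mathcal A}\frac{\lambda_j}{\lambda_{\mathcal A}}\mathbf e_j,\qquad
\frac{\log w_j(k)}k\to\lambda_j\int_0^\infty\log\big(1+\alpha(1-e^{-t})\big)e^{-\lambda_{\mathcal A}t}\,dt\quad\text{for }j\in\mathcal A.
$$

*(b) For every $j$, we have $\mathbb P(j\in\mathcal A)\ge(w_j(0)\wedge1)/(1+2\alpha)$.*

*(c) If all initial weights are positive, then $\mathbb P(\mathcal A\ne[d])\le de^{-\gamma/\alpha}$, where $\gamma>0$ depends only on the rates and on $\mathbf w(0)$.*

By (b), no learning rate can make a given synapse arbitrarily unlikely to survive. By (c), sending $\alpha\to0$ with fixed initial weights produces a neuron that relays every input spike. Reliable selectivity therefore requires small initial weights, and the question is how small they must be in relation to $\alpha$.

### 2.1 Limit law of the survivors

We consider initialisations

$$
\mathbf w(0)=\varepsilon\mathbf v,\qquad \mathbf v\in(0,1]^d\text{ fixed},\qquad v_1=1,\qquad \lambda_j<\lambda_1\text{ for all }j\ge2\text{ with }v_j=1.\tag{3}
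$$

Thus input $1$ has the largest initial weight, with ties broken by the firing rate. For small $\alpha$, define the *critical weight*

$$
w_c=w_c(\alpha)=\frac{\log\log(1/\alpha)}{\log(1/\alpha)}.
$$

**Theorem 2.3.** *Assume (3). Let $\alpha\to0$, and let $\varepsilon=\varepsilon(\alpha)$ satisfy $\alpha/\varepsilon^2\to0$ and $\varepsilon/w_c\to x\in[0,\infty]$. Then $\mathbb P(1\in\mathcal A)\to1$, and the indicators $\mathbf 1\{j\in\mathcal A\}$, $j=2,\dots,d$, converge jointly in law to independent Bernoulli variables with parameters $1\wedge xv_j$. Consequently,*

$$
\mathbb P\Big(\lim_{k\to\infty}\mathbf p(k)=\mathbf e_1\Big)\longrightarrow\prod_{j=2}^d(1-xv_j)_+.
$$

**Remark 2.4.** Let $\lambda_1$ be the unique largest rate, let all weights start at $1/n$, and let $n\to\infty$. If $\alpha=n^{-xn}$ with $x>0$, then $\varepsilon/w_c\to x$. The number of losers that come back is then asymptotically binomial with parameters $d-1$ and $x\wedge1$. More generally, $\varepsilon/w_c\to0$ is equivalent to $\log(1/\alpha)=o(n\log n)$. Applying the theorem along subsequences gives the third contribution in the introduction.

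The theorem combines two phases of learning. In the first, the neuron becomes selective while the losing weights hardly move.

**Proposition 2.5.** *Assume (3), and let $\varepsilon\to0$ and $\alpha/\varepsilon^2\to0$. Let $\rho$ be the first step at which some input is saturated. With probability tending to one, $\rho<\infty$ and input $1$ is the only saturated input at step $\rho$. Moreover, in probability, $\mathbf p(\rho)\to\mathbf e_1$ and $w_j(\rho)/w_j(0)\to1$ for all $j\ge2$.*

The second phase decides whether this selectivity lasts. Its description holds regardless of how the first input became saturated.

**Theorem 2.6.** *For every $J\subseteq[d]$,*

$$
\lim_{\alpha\to0}\ \sup_{\mathbf w:\ \max_iw_i\ge1}\ \Big|\mathbb P_{\mathbf w}(J\subseteq\mathcal A)-\prod_{j\in J}\Big(1\wedge\frac{w_j}{w_c}\Big)\Big|=0.
$$

The main steps of the argument are as follows.

1. If only saturated inputs could fire the neuron, the updates of the weak inputs would be conditionally independent and centred. Every product of distinct weak weights would be a martingale.
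2. Weak inputs with largest weight $m$ fire the neuron through a burst of probability $m^{(1+o(1))/m}$. Up to logarithmic factors, the drift from bursts competes with the variance of the updates when this probability equals $\alpha$. This happens at $m\sim w_c$.
3. A weight above $w_c$ survives with high probability. A martingale that starts at $w<w_c$ and otherwise tends to zero reaches $w_c$ with probability about $w/w_c$.
4. The main difficulty is that a weight on its way to saturation produces many bursts, and the other synapses are rewarded for taking part in them. We show that their total gain is negligible (Proposition A.5). This estimate yields both the independence in Theorem 2.6 and the freezing of the losers in Proposition 2.5.

## 3 Extensions, discussion and limitations

**The role of the noise.** Replace $U_j$ by its mean in (2). By Lemmas 2.1 and A.1, each positive weight then increases by at least a fixed amount per step, so all inputs saturate. The loss of synapses in Theorem 2.3 is entirely due to the fluctuations.

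**Two notions of alignment.** In the reduced model of [1], the statements $\mathbf p(k)\to\mathbf e_j$ and $\mathbf w(k)/\|\mathbf w(k)\|_1\to\mathbf e_j$ are equivalent. In the spiking network they differ. If the rates are distinct, Theorem 2.2 shows that the normalised weights select the most active survivor, even when the neuron responds to all inputs. In the setting of Theorem 2.3, a most active input $j$ that starts behind is eventually selected in this sense with limiting probability $1\wedge xv_j$.

**Bounded weights.** The size of a saturated weight has no effect on the spike trains. Capping the weights at any level $w_{\max}\ge1$ therefore changes neither $\mathcal A$ nor $\mathbf p(k)$.

**Limitations.** The rates and the number of inputs are fixed. Small initial weights thus put the neuron in a regime of very rare firing, and our time index counts postsynaptic spikes. The reduction in [1] is motivated instead by a mean input far above the threshold, where the first phase may select a different input. The proofs use the exact balance of potentiation and depression in (1). Finally, we obtain no rate in Theorem 2.3. The iterated logarithms suggest that the convergence is very slow.

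## A Technical Appendix

For a state $\mathbf w\ne0$, let $m$ be the largest weak weight and $W$ the sum of the weak weights. Both are zero if no input is weak. Let $\mu$ be the total rate of the saturated inputs and $\zeta$ the time of their first spike, with $\zeta=\infty$ if $\mu=0$. Then $T\le\zeta$. Put

$$
q=\mathbb P(T<\zeta)=\sum_{j\text{ weak}}p_j,\qquad g_j=w_j\,\mathbb EU_j.
$$

In the state $\mathbf w=0$ we set $m=W=q=g_j=0$. Along the chain we write $m_k$, $W_k$, $q_k$ and $g_j(k)$.

The function $I(x)=x^{-1}\log(1/x)$ is decreasing on $(0,1)$. For fixed $y>0$,

$$
I(yw_c)\sim y^{-1}\log(1/\alpha)\qquad\text{as }\alpha\to0.\tag{4}
$$

We use two standard tools. The Mecke equation [10, Theorem 4.1] states that, for a Poisson process $\mathcal T$ of rate $\lambda$ on $(0,\infty)$ and measurable $F\ge0$,

$$
\mathbb E\sum_{s\in\mathcal T}F(s,\mathcal T)=\lambda\int_0^\infty\mathbb EF(t,\mathcal T\cup\{t\})\,dt.\tag{5}
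$$

We apply it to one spike train conditionally on the others.

Next, let $(X_k)$ be adapted and let $\tau$ be a stopping time. Suppose that on $\{k<\tau\}$ the increment $X_{k+1}-X_k$ has absolute value at most $\ell$ and conditional mean at least $\beta>0$. Then, for $y>0$,

$$
\mathbb P\big(X_k\le X_0+\beta k/2-y\text{ for some }k\le\tau\big)\le e^{-\beta y/\ell^2}.\tag{6}
$$

Indeed, by Hoeffding's lemma, $\exp(-\beta\ell^{-2}(X_k-X_0-\beta k/2))$ stopped at $\tau$ is a supermartingale, and the maximal inequality applies.

### A.1 Estimates for one interspike interval

Throughout this subsection, $\mathbf w\ne0$ is fixed. The first lemma estimates the probability of a burst. It also shows that a burst consists mostly of spikes from the largest weak weights.

**Lemma A.1.** *There are nondecreasing functions $\pi:(0,\infty)\to(0,1)$ and $\omega:(0,1)\to[0,\infty)$, depending only on the rates, with $\log(1/\pi(x))\le(1+o(1))I(x)$ and $\omega(x)\to0$ as $x\to0$, such that the following hold.*

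*(a) If $w_j>0$, then $p_j\ge\pi(w_j)(1\vee\mathbb ET)$. In particular, $\mathbb ET<\infty$.*

*(b) If $\mu>0$ and $m>0$, then $q\le C\exp(-I(m)+\Lambda/m)$.*

*(c) If $m>0$ and $j$ is weak, then $(m-w_j)\,\mathbb E[R_j(T)\mathbf 1\{T<\zeta\}]\le\omega(m)q$.*

*Proof.* Let $\pi(x)$ be the minimum over $j$ of the probability that only input $j$ spikes in $(0,1]$ and $x\max_{t\le1}R_j(t)\ge1$. For $s\in(0,1]$, this event occurs if $j$ spikes exactly $n=\lceil e^s/x\rceil$ times in $(0,s]$ and there is no other spike in $(0,1]$. Hence

$$
\pi(x)\ge e^{-\Lambda}\big(s\min_j\lambda_j\big)^n/n!.
$$

This gives $\limsup_{x\to0}\log(1/\pi(x))/I(x)\le e^s$, and we let $s\to0$.

If $T>\ell$ for an integer $\ell\ge0$, and the event above with $x=w_j$ occurs for the spikes in $(\ell,\ell+1]$, then $j$ fires the neuron in that interval. Thus $p_j\ge\pi(w_j)\sum_{\ell\ge0}\mathbb P(T>\ell)$, which proves (a).

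Let $R=\sum_{j=1}^dR_j$ and $\theta>0$. The process

$$
e^{\theta R(t)}-\int_0^te^{\theta R(s)}\big(\Lambda(e^\theta-1)-\theta R(s)\big)\,ds
$$

is a local martingale. Since $z\le e^z$, the integrand is at most $\exp(\Lambda e^\theta)$. Take $\theta=\log(1/m)$. Optional stopping and Fatou's lemma give

$$
\mathbb E\,m^{-R(T)}\le2(1\vee\mathbb ET)\,e^{\Lambda/m}.\tag{7}
$$

On $\{T<\zeta\}$ only weak inputs have spiked, so for every weak $j$,

$$
1\le Y_T\le mR(T)-(m-w_j)R_j(T).\tag{8}
$$

In particular, $R(T)\ge1/m$ on this event. If $\mu>0$, then $\mathbb ET\le1/\mu\le C$, and (b) follows from (7) and Markov's inequality.

By (a), $q\ge\pi(m)(1\vee\mathbb ET)$. Jensen's inequality and (7) therefore yield

$$
m\,\mathbb E[R(T)\mid T<\zeta]\le\frac{\log(2/\pi(m))+\Lambda/m}{I(m)}.
$$

The right-hand side is locally bounded on $(0,1)$ and has upper limit at most $1$ as $m\to0$. It is thus at most $1+\omega(m)$ for a function $\omega$ as in the statement. Taking conditional expectations in (8) proves (c). ∎

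*Proof of Lemma 2.1.* Write $U_j=R_j(T)-D_j$, where $D_j=\sum_{s\in\mathcal T_j\cap(0,T]}e^{-s}$. For $t<T$, let

$$
T^{t,x}=\inf\{u\ge t:Y_u+xe^{-(u-t)}\ge1\}
$$

be the firing time after an extra spike of size $x$ is inserted at time $t$. It is nonincreasing in $x$, and $T^{t,0}=T$. By (5),

$$
\mathbb ER_j(T)=\lambda_j\mathbb E\int_0^Te^{-(T^{t,w_j}-t)}dt,\qquad
\mathbb ED_j=\lambda_j\mathbb E\int_0^Te^{-t}dt=\lambda_j\mathbb E\int_0^Te^{-(T-t)}dt.
$$

The identity in (a) follows with

$$
G(x)=\mathbb E\int_0^T\big(e^{-(T^{t,x}-t)}-e^{-(T-t)}\big)\,dt.\tag{9}
$$

Again by (5), $p_j=\lambda_j\mathbb E\int_0^T\mathbf 1\{Y_t+w_j\ge1\}\,dt$. On $\{t<T,\ Y_t+w_j\ge1\}$, the integrand of $G(w_j)$ equals $1-e^{-(T-t)}$. Here $T-t$ is at least the waiting time for the next input spike, which is exponential with rate $\Lambda$ and independent of the past. The conditional mean of the integrand is therefore at least $1/(1+\Lambda)$. This proves (a).

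If $j$ is weak, then $w_jR_j(t)<1$ for $t<T$, and hence $w_jR_j(T)\le2$. Integration by parts gives

$$
D_j=e^{-T}R_j(T)+2\int_0^Te^{-t}R_j(t)\,dt.
$$

Thus

$$
0\le w_jR_j(T)\le2,\qquad0\le w_jD_j\le2.\tag{10}
$$

If $j$ is saturated, it has no spike before $T$. This proves (b). ∎

**Lemma A.2.** *For weak $j$, we have $\mathbb EU_j\le\mathbb E[R_j(T)\mathbf 1\{T<\zeta\}]$ and hence $g_j\le2q$. Moreover,*

$$
cq\le\sum_{j\text{ weak}}g_j\le\Lambda mG(m).\tag{11}
$$

*Proof.* Let $Z_t=R_j(t)-\lambda_j(1-e^{-t})$. The formula for $\mathbb ED_j$ shows that $\mathbb EZ_T=\mathbb EU_j$. The process $Z_t+\int_0^tZ_s\,ds$ is the compensated spike count of input $j$, so $\mathbb E\int_0^TZ_s\,ds=-\mathbb EZ_T$. Saturated spikes arrive at rate $\mu$ and do not change $Z$. Therefore

$$
\mathbb E[Z_T\mathbf 1\{T=\zeta\}]=\mu\,\mathbb E\int_0^TZ_s\,ds=-\mu\,\mathbb EZ_T.
$$

It follows that

$$
(1+\mu)\,\mathbb EU_j=\mathbb E\big[\big(R_j(T)-\lambda_j(1-e^{-T})\big)\mathbf 1\{T<\zeta\}\big].\tag{12}
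$$

Together with (10), this proves the first assertion.

Multiply (12) by $w_j$, sum over the weak inputs and use $Y_T\ge1$. This gives $(1+\mu)\sum_{j\text{ weak}}g_j\ge(1-\Lambda m)q$, which proves the lower bound in (11) when $m\le1/(2\Lambda)$.

Otherwise, choose $i$ with $w_i=m$. The formula for $p_j$ in the preceding proof shows that $p_j/\lambda_j\le p_i/\lambda_i$ for all weak $j$. Hence $p_i\ge cq$, and $g_i\ge mp_i/(1+\Lambda)\ge cq$.

The upper bound in (11) follows from the monotonicity of $G$. ∎

We also need two continuity estimates for $G$.

**Lemma A.3.** *Let $m>0$.*

*(a) If $0\le x\le\frac12\big(m\wedge(1-m)\big)$, then $G(x)\le Cqx/\big((1-m)m^2\big)$.*

*(b) If $0\le x\le m\le1/4$, then $G(m)-G(x)\le Cq(m-x)/m^3$.*

*Proof.* Let $\nu(B)=\mathbb E\int_0^T\mathbf 1\{Y_t\in B\}\,dt$. Since $\dot Y=-Y$ between spikes, $\nu$ has the density

$$
f(y)=y^{-1}\,\mathbb E\,\#\{t<T:Y_t=y\}
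$$

on $(0,1)$. We claim that, for $\ell\in\{2,3\}$,

$$
f(y)\le\frac{Cq}{y\,m^\ell}\qquad\text{if }y\in(0,1)\text{ and }y\ge1-(\ell-\tfrac12)m.\tag{13}
$$

Choose $i$ with $w_i=m$. Call a visit to $y$ at a time $t<T$ *successful* if, during $(t,t+m/4]$, input $i$ spikes exactly $\ell$ times and all other inputs are silent. By the strong Markov property, each visit is successful with conditional probability at least $cm^\ell$.

After a successful visit, input $i$ fires the neuron, because

$$
(y+\ell m)e^{-m/4}\ge(1+m/2)e^{-m/4}\ge1.
$$

There is no further visit to $y$ before that. Indeed, the potential is below $y$ until the first of these spikes, and is at least $(y+m)e^{-m/4}>y$ afterwards. So at most one visit is successful, and only on $\{T<\zeta\}$. This proves (13).

Now let $0\le x<x'\le m$. The integrands in (9) for $x'$ and $x$ differ only if $u:=T^{t,x'}<T^{t,x}$. In that case $u<T$, the difference is at most $z:=e^{-(u-t)}$, and

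$$
xz<1-Y_u\le x'z.
$$

If $u=t$, then $Y_t\in[1-x',1-x)$. Otherwise $u$ is an input spike time with $Y_u\in[1-x',1)$. For a fixed such $u$, the values $z\in(0,1]$ satisfying the last display form an interval of length at most $1-x/x'$. Since $dz=z\,dt$, this $u$ contributes at most $1-x/x'$ to the integral. Counting these spike times with (5), we obtain

$$
G(x')-G(x)\le\nu\big([1-x',1-x)\big)+\Big(1-\frac x{x'}\Big)\sum_{j\text{ weak}}\lambda_j\,\nu\big([1-x'-w_j,1-w_j)\big).\tag{14}
$$

For (a), apply (14) to the pair $(0,x)$. All intervals have length $x$ and lie above both $1-3m/2$ and $(1-m)/2$, so (13) applies with $\ell=2$.

For (b), apply (14) to the pair $(x,m)$. All intervals lie above $1-2m\ge1/2$, so (13) applies with $\ell=3$. ∎

The last estimate shows that weak synapses are correlated only through bursts.

**Lemma A.4.** *If $\mu>0$ and $J$ is a nonempty set of weak inputs, then $\big|\mathbb E\prod_{j\in J}w_jU_j\big|\le Cq$.*

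*Proof.* Define $\widetilde U_j$ by (1) with $\zeta$ in place of $T$. Given $\zeta$, the variables $\widetilde U_j$, $j\in J$, are independent with means

$$
\lambda_j\int_0^\zeta\big(e^{-(\zeta-s)}-e^{-s}\big)\,ds=0.
$$

Their absolute values are bounded by the number of weak spikes before $\zeta$, which is geometric. Hence $\mathbb E\prod_{j\in J}w_j\widetilde U_j=0$.

On $\{T=\zeta\}$ we have $U_j=\widetilde U_j$. On $\{T<\zeta\}$, the spikes up to time $T$ contribute $e^{-(\zeta-T)}w_jR_j(T)-w_jD_j$ to $w_j\widetilde U_j$, and this lies in $[-2,2]$ by (10). Thus $|w_j\widetilde U_j|\le2+N$, where $N$ counts the weak spikes in $(T,\zeta]$. Given the past at time $T$, the variable $N$ is geometric with success probability $\mu/\Lambda\ge c$. The expectations of the two products therefore differ by at most $Cq$. ∎

### A.2 Proof of Theorem 2.2

Let $\rho_j$ be the first step at which $j$ is saturated. For $k<\rho_j$, Lemma 2.1 shows that the increment $w_j(k+1)-w_j(k)$ has absolute value at most $2\alpha$ and conditional mean at least $\alpha g_j(k)\ge0$. The increment equals $\alpha w_j(k)U_j(k)$ unless the positive part in (2) is active. Since zero is absorbing, this happens at most once, and the correction lies in $[0,2\alpha]$.

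If $w_j(0)<1$, then $w_j(k\wedge\rho_j)$ is a submartingale with values in $[0,1+2\alpha]$. Hence

$$
\alpha\,\mathbb E\sum_{k<\rho_j}g_j(k)\le1+2\alpha.\tag{15}
$$

For later use, we combine (15) with (11) to get

$$
\alpha\,\mathbb E\sum_{k\ge0}q_k\le C\qquad\text{for }\alpha\le1.\tag{16}
$$

*Part (a).* If $w_j\ge y>0$, then Lemmas 2.1(a) and A.1(a) give $g_j\ge y\pi(y)/(1+\Lambda)$. By (15), the weight $w_j$ spends only finitely many steps in $[y,1)$. Thus $w_j(k)\to0$ for $j\notin\mathcal A$.

Suppose $\mathcal A\ne\emptyset$. The set of saturated inputs eventually equals $\mathcal A$, and $m_k\to0$. Lemma A.1(b) gives $q_k\to0$. For saturated $j$, the events $\{T\in\mathcal T_j\}$ and $\{\zeta\in\mathcal T_j\}$ agree outside $\{T<\zeta\}$, so $|p_j-\lambda_j/\mu|\le q$. This gives the limit of $\mathbf p(k)$.

Similarly, for saturated $j$, the variable $\log(1+\alpha U_j)$ is bounded, and outside $\{T<\zeta\}$ it equals $\log(1+\alpha(1-e^{-\zeta}))\mathbf 1\{\zeta\in\mathcal T_j\}$. Its conditional means therefore converge to the stated growth rate. The strong law for bounded martingale differences completes the proof of (a).

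*Part (b).* Let $w_j(0)\le y\le1$, and stop $w_j$ when it first reaches $[y,\infty)$. The stopped process is bounded by $y+2\alpha$, and it tends to zero if the level is never reached. Therefore

$$
\mathbb P\big(w_j(k)\ge y\text{ for some }k\big)\ge\frac{w_j(0)}{y+2\alpha}.\tag{17}
$$

Take $y=1$. If $w_j(0)>1$, there is nothing to prove.

*Part (c).* Let $0<y<w_j(0)$. If $j\notin\mathcal A$, then $w_j$ leaves $[y,1)$ downwards. Apply (6) up to the exit time, with $\ell=2\alpha$ and $\beta=\alpha y\pi(y)/(1+\Lambda)$. This gives

$$
\mathbb P(j\notin\mathcal A)\le\exp\Big(-\frac{y\pi(y)(w_j(0)-y)}{4(1+\Lambda)\alpha}\Big).\tag{18}
$$

Take $y=w_j(0)/2$ and sum over $j$. ∎

### A.3 Proofs for Subsection 2.1

Fix $\eta>0$ and take $y=(1+\eta/2)w_c$ in (18). By (4) and Lemma A.1, $\pi(y)\ge\alpha^{1/(1+\eta/2)+o(1)}$. Hence

$$
\sup_{\mathbf w:\ w_j\ge(1+\eta)w_c}\mathbb P_{\mathbf w}(j\notin\mathcal A)\to0\qquad\text{as }\alpha\to0.\tag{19}
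$$

The following proposition is the central estimate. It bounds the total drift that a small weight receives while another weak weight is ahead of it.

**Proposition A.5.** *Fix $\eta\in(0,1)$ and $j\in[d]$, and let $\alpha\to0$. Assume one of the following.*

*(I) $r=r(\alpha)\to0$, $\alpha/r\to0$ and $\tau=\rho$.*

*(II) $r=w_c$ and $\tau=\infty$.*

*Then, uniformly in the initial weights,*

$$
\alpha\,\mathbb E\sum_{k<\tau}g_j(k)\,\mathbf 1\big\{w_j(k)\le r\wedge(1-\eta)m_k\big\}=o(r).
$$

*Proof.* Fix $M\ge16d$, and put $a=Mr$ and $h=M^{-1/2}<1/4$. Below, $\alpha$ is sufficiently small in terms of $M$, but the constants $c,C$ do not depend on $M$. Steps with $m_k=0$ contribute nothing to any of the sums.

*Step 1.* We show that

$$
\alpha\,\mathbb E\sum_{k<\tau}q_k\Big(1\wedge\frac{a^2}{m_k^2}\Big)\le Ca.\tag{20}
$$

Let $\phi(u)=\int_0^u(1\wedge a^2/s^2)\,ds$, so that $0\le\phi\le2a$. Let $W_k'$ be the sum, after the next update, of the weights that are weak at step $k$. By Lemma 2.1 and (11),

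$$
|W_k'-W_k|\le2d\alpha\le a/4,\qquad\mathbb E[W_k'-W_k\mid\mathcal F_k]\ge c\alpha q_k.
$$

If $W_k<a/2$, then $\phi$ is linear between $W_k$ and $W_k'$. If $W_k\ge a/2$, then $W_k'\ge W_k/2$, and $|\phi''|\le8\phi'(W_k)/a$ almost everywhere between the two points. In this case Taylor's formula gives

$$
\mathbb E[\phi(W_k')-\phi(W_k)\mid\mathcal F_k]\ge\phi'(W_k)\big(c\alpha q_k-16d^2\alpha^2/a\big).
$$

For $k<\tau$, the second term is negligible compared with the first. Under (I) this holds because $q_k=1$ and $\alpha/a\to0$. Under (II) we have $m_k\ge a/(2d)\ge2w_c$, and hence $q_k\ge\pi(2w_c)\ge\alpha^{2/3}$ by (4). Thus, for all $k<\tau$,

$$
\mathbb E[\phi(W_k')-\phi(W_k)\mid\mathcal F_k]\ge c\alpha q_k\phi'(W_k).
$$

We have $W_{k+1}=W_k'$ except at the at most $d$ steps at which an input saturates. Every partial sum of $\phi(W_k')-\phi(W_k)$ is therefore at most $2a(d+1)$. Since $W_k\le dm_k$, we obtain (20).

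*Step 2.* Consider a state with $w_j\le r\wedge(1-\eta)m$. We distinguish three ranges of $m$.

If $m\le a$, then Lemmas A.2 and A.1(c) give

$$
g_j\le\frac{w_j}{m-w_j}\,\omega(m)q\le\frac{\omega(a)}{\eta}\,q.
$$

By (20), these steps contribute at most $Ca\,\omega(a)/\eta$.

If $a<m\le1-2h$, then $w_j\le r\le\frac12(m\wedge(1-m))$. Lemma A.3(a) gives

$$
g_j\le\frac{Cqr^2}{hm^2}=CM^{-3/2}\,q\,\frac{a^2}{m^2}.
$$

By (20), these steps contribute at most $CM^{-1/2}r$.

If $m>1-2h$, choose $i$ with $w_i=m$. Monotonicity of $G$ gives $g_j\le r\lambda_jG(m)\le Crg_i$. The function $\psi(u)=(u-1+2h)_+$ is convex and nondecreasing. For $k<\rho_i$, the conditional mean increment of $\psi(w_i(k))$ is therefore at least $\alpha g_i(k)\mathbf 1\{w_i(k)>1-2h\}$. Summing gives

$$
\alpha\,\mathbb E\sum_{k<\rho_i}g_i(k)\mathbf 1\{w_i(k)>1-2h\}\le2h+2\alpha.
$$

After summing over $i$, these steps contribute at most $Cr(h+\alpha)$.

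The expression in the proposition, divided by $r$, is thus at most

$$
CM\omega(Mr)/\eta+CM^{-1/2}+C\alpha.
$$

Let first $\alpha\to0$ and then $M\to\infty$. ∎

*Proof of Proposition 2.5.* Fix $\delta\in(0,1/10)$ so small that $v_j\le1-5\delta$ whenever $v_j<1$.

*Step 1: input 1 gains a lead.* Let $k_0=\lfloor\delta\varepsilon/\alpha\rfloor$. Up to step $k_0$, every weight stays within $2\delta\varepsilon$ of its initial value. During this period $q_k=1$ and $m_k\in[\varepsilon/2,2\varepsilon]$. Moreover, $w_1(k)-w_j(k)\ge\delta\varepsilon$ for all $j$ with $v_j<1$.

Call $j\ge2$ *tied* if $v_j=1$. Suppose that $m-w_1\le\kappa\varepsilon^2$, where $\kappa>0$ is a small constant. By (11), $mG(m)\ge c$. Lemma A.3(b) then gives

$$
G(m)-G(w_1)\le C\kappa/m\le C\kappa G(m).
$$

Hence $w_1G(w_1)\ge(1-C\kappa)mG(m)$. For tied $j$ we have $\lambda_j<\lambda_1$, so we can fix $\kappa$ and $c_1>0$ such that

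$$
g_1-g_j\ge\big((1-C\kappa)\lambda_1-\lambda_j\big)mG(m)\ge c_1.
$$

Let $\tau_0=k_0\wedge\inf\{k:m_k-w_1(k)>\kappa\varepsilon^2\}$. Up to step $k_0$, the positive part in (2) is inactive for input $1$ and the tied inputs. Apply (6) to $w_1-w_j$ with $\beta=c_1\alpha$ and $\ell=4\alpha$. Outside an event of probability at most $d\exp(-c_1\kappa\varepsilon^2/(16\alpha))=o(1)$, we get

$$
w_1(k)-w_j(k)>c_1\alpha k/2-\kappa\varepsilon^2\qquad\text{for all tied }j\text{ and all }k\le\tau_0.
$$

This forces $\tau_0=k_0$. Since $\alpha k_0\sim\delta\varepsilon$, there is $\eta\in(0,\delta)$, independent of $\alpha$ and $\varepsilon$, such that with probability tending to one

$$
w_1(k_0)-w_j(k_0)\ge4\eta\varepsilon\qquad\text{for all }j\ge2.
$$

*Step 2: the other weights stay in place.* Restart the chain from such a state. All estimates below are uniform in that state. Let $\tau_1$ be the first step at which $w_1$ has lost at least $\eta\varepsilon$, or some $w_j$ with $j\ge2$ has moved by at least $\eta\varepsilon$. Put $\tau=\rho\wedge\tau_1$. For $k<\tau$ and $j\ge2$, we have $w_j(k)\le2\varepsilon$ and $w_1(k)\ge w_j(k)+2\eta\varepsilon$. Therefore

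$$
q_k=1,\qquad m_k=w_1(k),\qquad w_j(k)\le2\varepsilon\wedge(1-\eta/2)m_k.
$$

By (16), $\mathbb E\tau\le C/\alpha$. By (11), $g_1(k)\ge c$ for $k<\tau$. So by (6), the probability that $w_1$ has lost $\eta\varepsilon$ by step $\tau$ is at most $\exp(-c\eta\varepsilon/\alpha)=o(1)$.

For $j\ge2$, decompose the change of $w_j$ up to step $\tau$ into the drift $\alpha\sum g_j(k)$, a martingale, and the correction of size at most $2\alpha$ from the positive part. Proposition A.5(I), with $r=2\varepsilon$, gives

$$
\alpha\,\mathbb E\sum_{k<\tau}g_j(k)=o(\varepsilon).
$$

Since $|U_j|\le U_j+2D_j$ and $\mathbb ED_j\le\lambda_j$, Lemma 2.1(b) gives

$$
\mathbb E(w_jU_j)^2\le2w_j\mathbb E|U_j|\le2g_j+4\lambda_jw_j.
$$

The second moment of the martingale is thus at most

$$
\alpha\cdot o(\varepsilon)+C\alpha^2\varepsilon\,\mathbb E\tau=O(\alpha\varepsilon)=o(\varepsilon^2).
$$

By the inequalities of Markov and Doob, the probability that $w_j$ has moved by $\eta\varepsilon$ by step $\tau$ tends to zero.

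Hence $\rho<\tau_1$ with probability tending to one. On this event $|w_j(\rho)-\varepsilon v_j|\le3\delta\varepsilon$ for all $j\ge2$, so the saturated input is input $1$. Since $\delta$ can be taken arbitrarily small, $w_j(\rho)/w_j(0)\to1$ in probability. Finally, $1-p_1(\rho)=q_\rho\to0$ in probability by Lemma A.1(b). ∎

*Proof of Theorem 2.6.* Some input is saturated at all times, so $\mu>0$ throughout. All error terms below are uniform in the initial state. Fix $\eta\in(0,1/4)$ and put

$$
b=(1-2\eta)w_c,\qquad\sigma_j=\inf\{k\ge0:w_j(k)\ge b\}.
$$

*Step 1: the drift below $b$ is negligible.* We show that

$$
\alpha\,\mathbb E\sum_{k<\sigma_j}g_j(k)=o(w_c).\tag{21}
$$

If $k<\sigma_j$ and $m_k>(1-\eta)w_c$, then $w_j(k)\le(1-\eta)^2w_c\le w_c\wedge(1-\eta)m_k$. These steps are covered by Proposition A.5(II).

Suppose instead that $0<m\le(1-\eta)w_c$. Lemma A.1(b) gives $\log(q/m^2)\le-(1-o(1))I(m)$, uniformly in this range. By (4) and the inequality $1/(1-\eta)>1+\eta$, it follows for small $\alpha$ that

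$$
g_j\le2q\le2\alpha^{1+\eta}m^2.\tag{22}
$$

To sum this bound, let $i$ be weak. With probability at least $c$, the only spikes in $(0,5/2]$ are one of input $i$ in $(2,9/4]$ and one of a saturated input in $(9/4,5/2]$. On this event $U_i\ge e^{-1/2}-e^{-2}>1/3$. Since the increment of $w_i$ has nonnegative mean, we obtain

$$
\mathbb E[w_i(k+1)^2-w_i(k)^2\mid\mathcal F_k]\ge c\alpha^2w_i(k)^2\qquad\text{for }k<\rho_i.
$$

An initially weak weight is at most $1+2\alpha$ up to step $\rho_i$. Summing over $k$ and $i$ therefore gives $\alpha^2\,\mathbb E\sum_{k\ge0}m_k^2\le C$. By (22), the remaining steps contribute at most $C\alpha^\eta=o(w_c)$. This proves (21).

*Step 2: the level $b$ is reached independently.* Define

$$
X_j(k)=1\wedge\frac{w_j(k\wedge\sigma_j)}b,\qquad\xi_j(k)=\frac\alpha b\,w_j(k)U_j(k)\mathbf 1\{k<\sigma_j\}.
$$

By Theorem 2.2(a), $X_j(k)\to\mathbf 1\{\sigma_j<\infty\}$ almost surely. We have $|\xi_j(k)|\le2\alpha/b\le1$, and $X_j(k+1)$ is the projection of $X_j(k)+\xi_j(k)$ onto $[0,1]$. Both endpoints are absorbing. For each $j$, the projection is thus active at most once, and it moves the value by at most $2\alpha/b$.

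Expand $\prod_{j\in J}(X_j(k)+\xi_j(k))$ and take conditional expectations. A term containing exactly one factor $\xi_j(k)$ contributes at most $\alpha b^{-1}g_j(k)\mathbf 1\{k<\sigma_j\}$ in absolute value. By Lemma A.4, a term containing two or more such factors contributes at most $C\alpha^2b^{-2}q_k$. Summing over $k$ and using bounded convergence, we obtain

$$
\Big|\mathbb P(\sigma_j<\infty\text{ for all }j\in J)-\prod_{j\in J}X_j(0)\Big|
\le\frac\alpha b\sum_{j\in J}\mathbb E\sum_{k<\sigma_j}g_j(k)+\frac{C\alpha^2}{b^2}\,\mathbb E\sum_{k\ge0}q_k+\frac{C\alpha}b.
$$

The right-hand side tends to zero by (21) and (16).

*Step 3: from the level $b$ to survival.* Every survivor reaches $b$. Conversely, by (17), a weight of at least $b$ reaches $(1+\eta)w_c$ with probability at least

$$
\frac b{(1+\eta)w_c+2\alpha}\ge1-3\eta-o(1).
$$

From there it survives with probability $1-o(1)$, by (19). The strong Markov property gives $\mathbb P(\sigma_j<\infty,\ j\notin\mathcal A)\le3\eta+o(1)$. Also, $|X_j(0)-(1\wedge w_j(0)/w_c)|\le2\eta$. The difference in the theorem is therefore at most $5d\eta+o(1)$. Let $\eta\to0$. ∎

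*Proof of Theorem 2.3.* If $x=\infty$, then $\mathbb P(\mathcal A=[d])\to1$ by (19).

Let $x<\infty$, so that $\varepsilon\to0$. By Proposition 2.5, input $1$ is saturated at step $\rho$ with probability tending to one, and $w_j(\rho)/w_c\to xv_j$ in probability for $j\ge2$. The strong Markov property at $\rho$ and Theorem 2.6 give

$$
\mathbb P(J\subseteq\mathcal A)\to\prod_{j\in J}(1\wedge xv_j)\qquad\text{for all }J\subseteq\{2,\dots,d\}.
$$

By inclusion–exclusion, these probabilities determine the joint limit law of the indicators.

In both cases $\mathbb P(1\in\mathcal A)\to1$. On this event, Theorem 2.2(a) shows that almost surely $\mathbf p(k)\to\mathbf e_1$ if and only if $\mathcal A=\{1\}$. This proves the last assertion. ∎
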